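\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\fL}{\mathfrak L}
\newcommand{\bL}{\overline{\mathfrak L}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Global control of reaction-diffusion networks with polynomial absorption, distinct diffusions and one actuated state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a network of $m$ reaction-diffusion PDEs on an $n$-dimensional cube, with Neumann boundary conditions and a control in the first equation only. Every equation contains a polynomial absorption of the same odd degree $p\ge3$, and the diffusion coefficients of the unactuated states are pairwise distinct. The interconnection is any globally Lipschitz map with bounded even part. No triangular form, rank condition or smallness is assumed. We prove that $n+1$ fixed actuators make the network globally approximately controllable in every time if and only if the interconnection is rooted at the actuated state. For a linear interconnection, this means that every state can be reached from the first one in the coupling graph. Two further results hold when the reaction terms are odd and the interconnection is analytic with bounded derivatives. First, a rooted network is globally stabilized at any prescribed exponential rate by nonlinear sampled-data feedback through the same actuators, with a H\"older bound for small initial data. Second, being rooted is necessary and sufficient for global exact null controllability in every time by a control distributed over the cube. The results cover networks for which neither the linearization nor the reaction ODE is stabilizable, as a three-state example shows.
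\end{abstract}

\section{Introduction}

Coupled reaction-diffusion equations with cubic kinetics describe bistable chemical media, excitable tissue and populations with an Allee effect (see, e.g., \cite{Murray}). Often only one of the species can be supplied or removed, so the system is \emph{underactuated}. A basic question is which interconnections allow this one state to govern all the others.

For a scalar equation with a Lipschitz nonlinearity, finite-dimensional stabilizing controllers are designed by modal decomposition in \cite{KF}. A polynomial nonlinearity can itself transmit the control to unactuated modes. This is the saturation method, developed for ODEs in \cite{JK} and for fluids in \cite{AS}. It gives small-time approximate controllability of scalar parabolic equations by finitely many inputs \cite{GHM,Ners,BDP}. See \cite{BP} for its relation to Lie brackets.

For systems (see the survey \cite{Survey}), the linear constant-coefficient case is understood. With diffusion matrix $D$, reaction matrix $Q$ and input matrix $B$, null controllability holds exactly when $(Q-\lambda D,B)$ satisfies the Kalman condition at every eigenvalue $\lambda$ of $-\Delta$ \cite{ABDG}. Many other results rely on a cascade structure, both for controllability \cite{GT} and for stabilization \cite{KiF,LPT}. Cascades coupled through odd powers can be null controllable although their linearization is not \cite{CGR,CG,LT}. Le Balc'h \cite{LB} used distinct diffusions to prove local controllability of a reversible reaction, which is not a cascade, up to its conserved masses. Our starting point is the work of Kitsos, Katz and Fridman \cite{KKF}. They stabilize a cascade of three semilinear equations globally and at any rate by linear feedback, provided the number of actuators is large and the nonlinearities in the unactuated equations are small. They name two obstacles, the distinct diffusions and the coupling of modes by the nonlinearity, and they leave more general interconnections open.

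In this paper we show that, in the presence of polynomial absorption, these two obstacles together form a control mechanism. Suppose that two states always receive the same input. A fine spatial pattern imprinted on both of them survives longer in the one that diffuses more slowly. The nonlinearity converts the pattern into a shift of the mean, and the two shifts differ. The control can therefore tell the two states apart, even at a frequency where the Kalman condition fails.

We work on a cube with Neumann conditions. The absorption has odd degree $p\ge3$, the unactuated diffusions are pairwise distinct, and the interconnection is Lipschitz with bounded even part. In this class, a connectivity condition is necessary and sufficient for global approximate controllability (Theorem~\ref{th1}). For odd reactions and analytic interconnections with bounded derivatives, the same condition yields global stabilization at any rate (Theorem~\ref{th2}). It then also characterizes global exact null controllability in every time by a fully distributed control (Theorem~\ref{th3}). On an interval, Theorems~\ref{th1} and~\ref{th2} use \emph{two} actuators, whatever the number of equations, the Lipschitz constant and the decay rate. For linear couplings the condition is accessibility in the coupling graph. In contrast with structural controllability \cite{Lin}, it suffices for all values of the nonzero weights. We know of no earlier criterion of this kind for semilinear parabolic networks. The theorem of \cite{KKF} is not a special case: there, no absorption is needed, the nonlinearity is unknown and the feedback is linear.

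The large-amplitude part of the proof follows the saturation scheme of \cite{JK,AS,GHM,Ners}, with the mechanism above as a new step. Near the origin, we use analyticity to turn the behavior of the reaction at infinity into Lie bracket identities at zero. We then apply the theorem of Brunovsk\'y and Sussmann \cite{Bru,Sus} to a finite system of Taylor coefficients. Feedback based on power series expansions, with a H\"older decay estimate, appears for the Korteweg--de Vries equation in \cite{CRX}. The alternation of control and free dissipation comes from \cite{LR}.

Section~\ref{sec:problem} states the assumptions and the problem. Section~\ref{sec:method} develops the method and proves the three theorems. Section~\ref{sec:example} treats an example, and Section~\ref{sec:conclusion} concludes.

\textit{Notations:} We set $\Omega=(0,\pi)^n$ and $H=L^2(\Omega;\R^m)$, with norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$, and $e_1,\dots,e_m$ is the canonical basis of $\R^m$. Products and powers of vectors are componentwise. A \emph{sign vector} is an element of $\{0,\pm1\}^m$. For $I\subset\{1,\dots,m\}$, $\R^I$ is the span of the $e_i$ with $i\in I$, and $\Pi_I$ sets the coordinates in $I$ to zero. By $\cP$ we denote the algebra of polynomials in $\cos x_1,\dots,\cos x_n$, and by $\cP_N$ those of degree at most $N$. Thus $\cP_N$ is spanned by the Neumann eigenfunctions $\prod_j\cos(k_jx_j)$ with $k_j\ge0$ and $\sum_jk_j\le N$. The orthogonal projection of $H$ onto $\cP_N^m$ is $P_N$. A \emph{curve} is a Lipschitz map from a compact time interval into some $\cP_N^m$. Constants $C,c>0$ may change from line to line.

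\section{Problem formulation}\label{sec:problem}

For $t\ge0$ and $x\in\Omega$, we consider the network
\begin{equation}\label{sys}
z_t=D\Delta z+r(z)+f(z)+e_1u(t,x),\qquad \partial_\nu z|_{\partial\Omega}=0,\qquad z(0)=z^0\in H .
\end{equation}
Here $z=\operatorname{col}\{z_i\}_{i=1}^m$ and $D=\operatorname{diag}\{d_1,\dots,d_m\}$ with $d_i>0$. The term $r(z)=\operatorname{col}\{r_i(z_i)\}_{i=1}^m$ is the absorption, and $f:\R^m\to\R^m$ is the interconnection, including its linear part. A \emph{distributed control} is a measurable function $u$ that is bounded on bounded time intervals. A \emph{finite-dimensional control} is a distributed control of the form
\begin{equation}\label{act}
u(t,x)=\sum_{j=0}^nb_j(x)u_j(t),\qquad b_0=1,\quad b_j=\cos x_j\quad(1\le j\le n).
\end{equation}

\begin{assumption}\label{a1}
The coefficients $d_2,\dots,d_m$ are pairwise distinct.
\end{assumption}

\begin{assumption}\label{a2}
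The $r_i$ are polynomials of the same odd degree $p\ge3$, with negative leading coefficients. The map $f$ is globally Lipschitz, with some constant $\ell$, and $f(z)+f(-z)$ is bounded.
\end{assumption}

These two assumptions are in force throughout Section~\ref{sec:method}. The next one is used only for Theorems~\ref{th2} and~\ref{th3}.

\begin{assumption}\label{a3}
The maps $r$ and $f$ are odd. The map $f$ is real analytic on $\R^m$, and each of its partial derivatives of order at least one is bounded.
\end{assumption}

\begin{definition}
A \emph{cut} is a proper subset $I$ of $\{1,\dots,m\}$ that contains $1$. The interconnection $f$ is \emph{rooted} if, for every cut $I$, the map $\Pi_If$ is unbounded on $\R^I$.
\end{definition}

In words, the states in any cut can exert an arbitrarily large force on some state outside it.

\begin{remark}\label{rem1}
Let $f(z)=Qz+g(z)$ with $g$ bounded and Lipschitz. Draw an edge $j\to i$ whenever $q_{i,j}\ne0$. Then $f$ is rooted if and only if every index can be reached from $1$ along a directed path. The neural interconnections $f(z)=Qz+Q'\tanh z$ meet the conditions on $f$ in Assumptions~\ref{a2} and~\ref{a3} for all matrices $Q,Q'$. The cascades of \cite{KKF} are rooted: if $i$ is the first index outside a cut, then $f_i$ is unbounded on $\R e_{i-1}$.
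\end{remark}

After multiplying each $z_i$ and the control by positive constants, we may assume that all $r_i$ have leading coefficient $-1$. Set
\[
R=r+f,\qquad F(z)=D\Delta z+R(z),\qquad \cE(\zeta)=\zeta_t-F(\zeta).
\]
There is $\kappa\ge0$ such that $(R(z)-R(y))^\top(z-y)\le\kappa|z-y|^2$. By the theory of maximal monotone operators \cite[Ch.~III]{Brezis}, the equation $\cE(z)=g$ has a unique solution in $C([0,T];H)$ for every $z^0\in H$ and $g\in L^1(0,T;H)$. Two such solutions satisfy
\begin{equation}\label{stab}
\|z(t)-\zeta(t)\|\le e^{\kappa t}\Big(\|z(0)-\zeta(0)\|+\int_0^t\|\cE(z)-\cE(\zeta)\|\,dt'\Big).
\end{equation}
In particular, $\zeta$ may be any curve. The constant $\kappa$ does not depend on the size of the solutions or of the control.

\begin{problem}
Find conditions on $f$ under which \eqref{sys} has each of the following properties.
\begin{itemize}
\item[(A)] For all $T,\varepsilon>0$ and $z^0,z^1\in H$, some finite-dimensional control gives $\|z(T)-z^1\|\le\varepsilon$.
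\item[(S)] For every $\delta>0$ there are $M>0$, $\theta\in(0,1]$ and a map $U:H\to L^\infty(0,1;\R^{n+1})$ with bounded range such that the sampled-data feedback
\begin{equation}\label{fb}
\operatorname{col}\{u_j(t)\}_{j=0}^n=U(z(k))(t-k),\qquad t\in[k,k+1),\quad k=0,1,\dots,
\end{equation}
in \eqref{act} gives, for all $z^0\in H$,
\begin{equation}\label{decay}
\|z(t)\|\le Me^{-\delta t}\big(\|z^0\|+\|z^0\|^\theta\big),\qquad t\ge0 .
\end{equation}
\item[(E)] For all $T>0$ and $z^0\in H$, some distributed control gives $z(T)=0$.
\end{itemize}
\end{problem}

\begin{remark}
Estimate \eqref{decay} implies Lyapunov stability and global convergence at rate $\delta$. Section~\ref{sec:example} shows that $\theta=1$ is in general impossible. In (E) the control cannot in general be confined to a subdomain, because strong absorption prevents this already for $m=1$ (see, e.g., \cite{FZ}).
\end{remark}

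\section{Control and stabilization method}\label{sec:method}

We will twice collect the directions in $\R^m$ along which the network behaves as if it were directly actuated: first for large motions, then for small ones. Both times we conclude with the following lemma.

\begin{lemma}\label{alg}
Let $V$ be a subspace of $\R^m$ such that:
\begin{itemize}
\item[(a)] $e_1\in V$;
\item[(b)] $q^p\in V$ for every $q\in V$;
\item[(c)] for every sign vector $s\in V$, either $Ds\in V$ or $D^{-1}s\in V$;
\item[(d)] if $I$ is a cut and $\R^I\subset V$, then $V$ contains a nonzero vector that vanishes on $I$.
\end{itemize}
Then $V=\R^m$.
\end{lemma}

\begin{IEEEproof}
Otherwise $I=\{i:e_i\in V\}$ is a cut. By (d), we can choose a nonzero $q\in V$ that vanishes on $I$ and has minimal support. Any vector of $V$ with the same support is a multiple of $q$, since otherwise a combination of the two would have smaller support. By (b), the nonzero entries of $q$ therefore have equal modulus, and we may take $q$ to be a sign vector. By (c), $d_i$ is constant on its support. This support does not contain $1$, so by Assumption~\ref{a1} it is a single index $i$. Then $e_i\in V$ and $i\notin I$, a contradiction.
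\end{IEEEproof}

If $f$ is rooted, then for each cut $I$ there are vectors $w_k\in\R^I$ and a unit vector $q_I$ vanishing on $I$ such that
\begin{equation}\label{wk}
M_k:=|\Pi_If(w_k)|\to\infty,\qquad M_k^{-1}\Pi_If(w_k)\to q_I .
\end{equation}
We will verify (d) by showing that $q_I\in V$.

\subsection{Global steering}

Write $z^0\leadsto z^1$ if, for every $\varepsilon>0$, some finite-dimensional control takes $z^0$ to within $\varepsilon$ of $z^1$ in a time at most $\varepsilon$. By \eqref{stab}, this relation is transitive and closed in $H\times H$. Hence
\[
\cS=\{v\in\cP^m:\ z^0\leadsto z^0+av\ \text{ for all } a\in\R,\ z^0\in H\}
\]
is a subspace. To prove that $v\in\cS$, it is enough to consider $z^0\in\cP^m$. The next lemma says that a forcing with values in $\cS$ can be used freely.

\begin{lemma}\label{transfer}
Let $\zeta_k$ be curves on $[0,\tau_k]$, where $\tau_k\to0$. Suppose that
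\[
\zeta_k(0)-z^0\in\cS,\qquad \dist(\zeta_k(\tau_k)-z^1,\cS)\to0,\qquad \int_0^{\tau_k}\dist(\cE(\zeta_k),\cS)\,dt\to0,
\]
with distances taken in $H$. Then $z^0\leadsto z^1$.
\end{lemma}

\begin{IEEEproof}
Write $\cE(\zeta_k)=g_k+\eta_k$, where $g_k$ is a step function with values in $\cS$ and $\int_0^{\tau_k}\|\eta_k\|\,dt\to0$. Fix $k$ and an integer $J$. Put $G(t)=\int_0^tg_k$ and $G_J(t)=G(\lfloor Jt/\tau_k\rfloor\tau_k/J)$. The function $\zeta=\zeta_k-G+G_J$ has the same endpoints as $\zeta_k$. It has at most $J$ jumps, all in $\cS$, and between them
\[
\cE(\zeta)=\eta_k+F(\zeta_k)-F(\zeta)=\eta_k+O(1/J).
\]
Start from $\zeta_k(0)$ and follow the uncontrolled equation, interrupted by these jumps. By \eqref{stab}, the final state lies within $e^{\kappa\tau_k}\int_0^{\tau_k}\|\eta_k\|\,dt+O(1/J)$ of $\zeta_k(\tau_k)$. Add a first jump from $z^0$ to $\zeta_k(0)$ and a last jump in $\cS$ towards $z^1$. Each of these finitely many jumps can be realized by a control in arbitrarily short time and with arbitrarily small error. By \eqref{stab}, the claim follows on taking first $k$ and then $J$ large.
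\end{IEEEproof}

Suppose that $f$ is rooted. We check the conditions of Lemma~\ref{alg} for $V=\{q\in\R^m:\cP q\subset\cS\}$. Below, $z^0\in\cP^m$ is fixed.

\textit{Conditions (a) and (b).} Apply the control $u=ab_j/\tau$ on $[0,\tau]$ and compare the solution with $z^0+(t/\tau)ab_je_1$. Letting $\tau\to0$ in \eqref{stab} gives $b_je_1\in\cS$. Next, for $v\in\cS$, take
\[
\zeta_k(t)=z^0+kv-tk^pv^p,\qquad 0\le t\le k^{-p}.
\]
The terms of order $k^p$ cancel, so $\cE(\zeta_k)=O(k^{p-1})$. Lemma~\ref{transfer} gives $z^0\leadsto z^0-v^p$. Since $p$ is odd, replacing $v$ by its multiples shows that $v^p\in\cS$. By polarization, $\cS$ is closed under products of $p$ factors. Hence $\{h\in\cP:he_1\in\cS\}$ is an algebra containing $b_0,\dots,b_n$, which proves (a). The identity $hq^p=(hq)q^{p-1}$ proves (b).

\textit{Condition (c).} Define $W$ and $Y$, both cosine polynomials in $y$, by
\[
W(\sigma,y)=e^{-\sigma}\cos y+e^{-4\sigma}\cos2y,\qquad Y_\sigma=Y_{yy}+W^p,\quad Y(0,\cdot)=0 .
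\]
Then $W_\sigma=W_{yy}$. The Fourier coefficients of $W^p$ are nonnegative and decay exponentially in $\sigma$. The mean of $W^p$ is positive, because $0$ is a sum of $p$ numbers from $\{\pm1,\pm2\}$. Therefore $Y$ is bounded, and it converges uniformly to a constant $\gamma>0$ as $\sigma\to\infty$.

Let $s\in V$ be a sign vector, $a\in\R$ and $k\in\mathbb N$. On $[0,1/k]$, define $\zeta_k$ by its components
\begin{equation}\label{pulse}
\zeta_{k,i}=z^0_i+s_i\,a\,k^{2/p}\,W(d_ik^2t,kx_1)-s_i\,\frac{a^p}{d_i}\,Y(d_ik^2t,kx_1).
\end{equation}
The initial pattern does not involve $d_i$, so $\zeta_k(0)-z^0\in\cP s\subset\cS$. Moreover,
\[
(\partial_t-d_i\Delta)\zeta_{k,i}=-d_i\Delta z_i^0-s_ia^pk^2W^p(d_ik^2t,kx_1),
\]
and the last term is the leading term of $r_i(\zeta_{k,i})$. With $d=\min_id_i$, the bound $|W|\le2e^{-\sigma}$ gives
\[
|\cE(\zeta_k)|\le C\big(1+k^{2-2/p}e^{-dk^2t}\big),\qquad \int_0^{1/k}\|\cE(\zeta_k)\|\,dt\le C\big(k^{-1}+k^{-2/p}\big).
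\]
Finally, $\zeta_k(1/k)\to z^0-a^p\gamma D^{-1}s$. By Lemma~\ref{transfer}, $D^{-1}s\in\cS$. Then $hD^{-1}s=(D^{-1}s)(hs)s^{p-2}\in\cS$ for all $h\in\cP$, which proves (c).

\textit{Condition (d).} Let $I$ be a cut with $\R^I\subset V$, and use \eqref{wk}. Let $a>0$, and let $\chi:\Omega\to\{\pm1\}$ be measurable. Choose $\chi_k\in\cP$ with $|w_k|\,\|\chi_k-\chi\|_{L^2}\le1$. Choose also $\tilde\chi_k\in\cP$ converging to $\chi$ in $L^2$ so slowly that $\|\tilde\chi_k\|_{C^2}^p=o(M_k)$. Set
\[
\zeta_k(t)=z^0+\chi_kw_k+tM_k\tilde\chi_kq_I,\qquad 0\le t\le a/M_k .
\]
By Assumption~\ref{a2}, in $H$ and uniformly in $t$,
\[
\Pi_If(\zeta_k)=\Pi_If(\chi w_k)+O(1)=\chi\,\Pi_If(w_k)+O(1)=M_k\chi q_I+o(M_k).
\]
The terms $\Pi_ID\Delta\zeta_k$ and $\Pi_Ir(\zeta_k)$ do not involve $w_k$ and are $o(M_k)$. Since $\R^I\subset V$, we obtain
\[
\dist(\cE(\zeta_k),\cS)\le\|\Pi_I\cE(\zeta_k)\|=o(M_k).
\]
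Lemma~\ref{transfer} gives $z^0\leadsto z^0+a\chi q_I$. Finite sums of functions $a\chi$ are dense in $L^2(\Omega)$, so $q_I\in V$.

We have reached the first main result.

\begin{theorem}\label{th1}
Under Assumptions~\ref{a1} and~\ref{a2}, system \eqref{sys} has property (A) if and only if $f$ is rooted. If $f$ is not rooted, the states reachable from $0$ are not dense in $H$, even when all times and all distributed controls are allowed.
\end{theorem}

\begin{IEEEproof}
Let $f$ be rooted. By Lemma~\ref{alg}, $\cS=\cP^m$, so $z^0\leadsto z^1$ for all $z^0,z^1\in H$. To arrive at the prescribed time $T$, choose $\tau<T$ such that the uncontrolled solution from $z^1$ stays within $\varepsilon/2$ of $z^1$ on $[0,\tau]$. Apply no control until $T-\tau$. Then steer to within $e^{-\kappa\tau}\varepsilon/2$ of $z^1$ in a time at most $\tau$, and apply no control afterwards. By \eqref{stab}, $\|z(T)-z^1\|\le\varepsilon$.

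Conversely, let $\Pi_If$ be bounded on $\R^I$ for some cut $I$, and put $y=\Pi_Iz$. Then
\begin{equation}\label{cutbound}
|\Pi_If(z)|\le C+\ell|y| .
\end{equation}
The control does not enter the equations for $y$, and the absorption gives $\frac{d}{dt}\|y\|^2\le C-\|y\|^2$. For $z^0=0$, this bounds $\|y(t)\|$ independently of $t$ and $u$.
\end{IEEEproof}

\begin{remark}
Bounded terms need not be known for fast steering. By \eqref{stab}, an additional unknown term of modulus at most $G$ changes $z(T)$ by at most $e^{\kappa T}TG\pi^{n/2}$, whatever the control.
\end{remark}

\subsection{Lie brackets at the origin}

The motions above are large, so they cannot give Lyapunov stability. We now construct small ones. Until the statement of Theorem~\ref{th2}, Assumption~\ref{a3} holds and $f$ is rooted.

We treat the two kinds of controls together by working over a commutative algebra $\cA\supset\cP$ on which $\Delta$ acts linearly.
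\begin{itemize}
\item \textit{Case 1.} $\cA=\cP$, with shape functions $b_0,\dots,b_n$.
\item \textit{Case 2.} We add an unspecified shape function $b_{n+1}=\varphi$. Precisely, $\cA$ is the smallest algebra of maps $\cP\to\cP$ that contains the constant maps and the identity map $\varphi$ and is closed under $\Delta$. Its elements are polynomial expressions in $\varphi$ and its derivatives, with trigonometric coefficients.
\end{itemize}
In both cases the $b_j$ generate $\cA$ under linear combinations, products and $\Delta$.

A \emph{field} is a formal series $X=\sum_{k\ge0}X^{(k)}$, where $X^{(k)}:\cA^m\to\cA^m$ is a homogeneous polynomial map of degree $k$. Its \emph{$k$-jet} is the sum of the terms of degree at most $k$. Fields form a Lie algebra under $[X,Y]=Y'X-X'Y$. We regard $F$ as a field through the Taylor series of $R$ at $0$. Let $\fL$ be the Lie algebra generated by $F$ and the constant fields $b_je_1$. A \emph{bracket of length $K$} is an iterated bracket of $K$ of these generators, counted with repetition.

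Let $\bL$ be the set of fields whose $k$-jet, for every $k$, is the $k$-jet of an element of $\fL$. This is again a Lie algebra, because the $k$-jet of $[X,Y]$ depends only on the $(k+1)$-jets of $X$ and $Y$. Let $\cC\subset\cA^m$ be the space of constant fields in $\bL$.

We need two rules for finite sums $G=\sum_lh_lG_l(z)$, where the $h_l\in\cA$ are fixed and the $G_l$ are power series with coefficients in $\R^m$.
\begin{itemize}
\item[(R1)] Membership in $\bL$ is preserved by limits and by integrals over a parameter, taken coefficient by coefficient.
\item[(R2)] Let the $G_l$ be analytic on $\R^m$. If $G\in\bL$ and $w\in\R^m\cap\cC$, then $G(\cdot+aw)\in\bL$ for all $a\in\R$.
\end{itemize}
Indeed, the $k$-jets of such sums form a finite-dimensional space. Those that are also $k$-jets of elements of $\fL$ form a subspace of it, which is closed. This gives (R1). In (R2), the $k$-jet of $G(\cdot+aw)$ is an analytic function of $a\in\R$. Its derivatives at $a=0$ are the $k$-jets of $\operatorname{ad}_w^jG\in\bL$, $j\ge0$. Hence this function never leaves the subspace.

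\begin{lemma}\label{lie}
In both cases $\cC=\cA^m$. In Case 1 there is moreover an integer $K_0$ such that, for every $N$, the space $\cP_N^m$ lies in the span of the values $\beta(0)$ of the brackets $\beta$ of length at most $K_0(N+1)$.
\end{lemma}

\begin{IEEEproof}
\textit{Step 1: products.} Let $v_1,v_2\in\cC$ and $w\in\R^m\cap\cC$. Translate the field $[v_1,[v_2,F]]=R''(z)[v_1,v_2]$ by $aw$, divide by $a^{p-2}$ and let $a\to\infty$. The contribution of $f$ tends to zero because its derivatives are bounded. The limit is $-p(p-1)v_1v_2w^{p-2}$, so
\begin{equation}\label{prod}
v_1v_2w^{p-2}\in\cC .
\end{equation}

\textit{Step 2: linear fields.} Let $s$ be a sign vector and $h\in\cA$, with $s,hs\in\cC$. Write $\partial_s$ for the derivative in the direction $s$. Since $r$ is odd,
\[
\operatorname{ad}_s^{p-2}[hs,F]=-p!\,hs^2z+h\,\partial_s^{p-1}f(z).
\]
Translate by $as$ and average over $a\in[-L,L]$. The first term is unchanged. The second becomes
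\[
\frac h{2L}\big(\partial_s^{p-2}f(z+Ls)-\partial_s^{p-2}f(z-Ls)\big),
\]
whose coefficients tend to zero as $L\to\infty$. Therefore
\begin{equation}\label{euler}
X_h:=hs^2z\in\bL .
\end{equation}

\textit{Step 3: the diffusion matrix.} Suppose that $s$, $hs$, $gs$ and $ghs$ belong to $\cC$, where $g,h\in\cA$. Put $Y_h=[hs,F]=(\Delta h)Ds+h\,\partial_sR$. A direct computation gives
\[
[Y_h,X_g]=g(\Delta h)Ds+gh\,[\partial_sR,X_1].
\]
The last term depends on $g$ and $h$ only through their product. Hence
\begin{equation}\label{diff}
g(\Delta h)Ds=[Y_h,X_g]-[Y_1,X_{gh}]\in\cC .
\end{equation}

Now let $V=\{q\in\R^m:\cA q\subset\cC\}$. By \eqref{prod} and \eqref{diff}, the set $\{h:he_1\in\cC\}$ is an algebra closed under $\Delta$. It contains the $b_j$, so $V$ satisfies (a) of Lemma~\ref{alg}. Condition (b) follows from \eqref{prod}. Condition (c) follows from \eqref{diff} and the identity $\Delta(b_1^2)-4b_1\Delta b_1=2$.

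\textit{Step 4: crossing a cut.} Let $I$ be a cut with $\R^I\subset V$, and let $w\in\R^I$ and $h\in\cA$. Since $(\Delta h)Dw\in\cC$, the field $h\,\partial_wR=[hw,F]-(\Delta h)Dw$ belongs to $\bL$. Translating by $aw$ and integrating over $a\in[0,1]$ gives
\begin{equation}\label{incr}
h\big(R(z+w)-R(z)\big)\in\bL .
\end{equation}
By \eqref{euler}, $X=\sum_{i\in I}z_ie_i\in\bL$. Each monomial field $hz_1^{\alpha_1}\cdots z_m^{\alpha_m}e_j$ is an eigenvector of $\operatorname{ad}_X$. Its eigenvalue, which we call its weight, is $\sum_{i\in I}\alpha_i-1$ if $j\in I$ and $\sum_{i\in I}\alpha_i$ otherwise. On $k$-jets, the projection onto weight zero is a polynomial in $\operatorname{ad}_X$. Thus the weight-zero part of \eqref{incr} belongs to $\bL$.

The contribution of $r$ to this part is a combination of the fields $hz_ie_i$ with $i\in I$. These lie in $\bL$ by \eqref{euler}, so we may subtract them. What remains is $h\,\Pi_If(w)$ plus $h$ times a power series, each coefficient of which is bounded independently of $w$. Take $w=w_k$ from \eqref{wk}, divide by $M_k$ and use (R1). We obtain $hq_I\in\cC$, which proves (d). Lemma~\ref{alg} gives $\cC=\cA^m$.

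\textit{Step 5: lengths in Case 1.} Since $e_i\in\cC$, there is $A_i\in\fL$ with $A_i(0)=e_i$. By \eqref{euler} with $s=\sum_ie_i$, there is $B_j\in\fL$ whose $1$-jet is $z\mapsto b_jz$. Let $K_0$ bound the lengths of the brackets occurring in these finitely many fields. For every field $Y$ we have $[Y,B_j](0)=b_jY(0)$. Starting from $A_i$ and using this at most $N$ times, we obtain $e_i$ times any monomial of degree at most $N$ in $b_1,\dots,b_n$.
\end{IEEEproof}

\subsection{Small motions}

We use the following finite-dimensional result. It is Sussmann's theorem \cite[Thm.~7.3]{Sus}, applied on the integral manifold provided by Nagano's theorem \cite{Nag}. The case of odd systems goes back to \cite{Bru}.

\begin{quote}\itshape
Let $\dot\xi=g(\xi)+\sum_ju_jg_j(\xi)$, $|u_j|\le1$, be an analytic system on a finite-dimensional space, with $g(0)=0$. Suppose that every bracket containing each $g_j$ an even number of times vanishes at $0$. Let $\mathcal M$ be the maximal integral manifold through $0$ of the Lie algebra generated by $g$ and the $g_j$. Then the states reachable from $0$ at time $1$ form a neighborhood of $0$ in $\mathcal M$.
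\end{quote}

Choose finite-dimensional spaces $\cA_1\subset\cA_2\subset\dots\subset\cA$ such that $\cA_1$ contains the $b_j$, $\Delta\cA_k\subset\cA_{k+1}$ and $\cA_k\cA_l\subset\cA_{k+l}$.

\begin{lemma}\label{var}
Let $\beta$ be a bracket of length $K$. There is $c_\beta>0$ such that, for either sign, there exist measurable inputs $u_j:[0,1]\to[-1,1]$ and Lipschitz maps $Z_k:[0,1]\to\cA_k^m$ for which $Z(\sigma;\tau)=\sum_{k=1}^K\tau^kZ_k(\sigma)$ satisfies
\begin{equation}\label{jet}
\partial_\sigma Z=\tau F(Z)+\tau\sum_ju_j(\sigma)b_je_1\pmod{\tau^{K+1}},
\end{equation}
with $Z(0;\tau)=0$ and $Z(1;\tau)=\pm c_\beta\tau^K\beta(0)$.
\end{lemma}

\begin{IEEEproof}
Treat $\tau$ as an indeterminate. Then \eqref{jet} is a polynomial control system on the finite-dimensional space $\bigoplus_{k=1}^K\tau^k\cA_k^m$. Its drift is odd and its control fields are constant. A bracket with an even total number of control fields is therefore an odd map, and it vanishes at $0$. So the quoted theorem applies.

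By the chain rule and induction, the bracket of this system that corresponds to a bracket $\alpha$ of length $l$ is $Z\mapsto\tau^l\alpha(Z)$ modulo $\tau^{K+1}$. Since $Z$ is divisible by $\tau$, the bracket corresponding to $\beta$ is the constant field $\tau^K\beta(0)$. The line $\R\tau^K\beta(0)$ is its integral curve through $0$, hence a continuous path in $\mathcal M$. Its points near $0$ are thus reachable at time $1$.
\end{IEEEproof}

We now give $\tau$ small positive values and use it as a time scale. The resulting motions remove the low modes of a small state.

\begin{lemma}\label{kick}
For every $N$ there are an integer $K\ge1$ and a number $\Lambda\ge1$ with the following property. Let $v\in\cP_N^m$, $\|v\|\le\rho$ and $\varepsilon:=\Lambda\rho^{1/K}\le1$. Then there are a time $t_*\le\varepsilon$, a control with $|u|\le n+2$, and a curve $\zeta$ on $[0,t_*]$ such that
\[
\zeta(0)=v,\qquad\zeta(t_*)=0,\qquad|\zeta|\le\varepsilon,\qquad|\cE(\zeta)-e_1u|\le\Lambda\rho .
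\]
Each of the following choices is possible:
\begin{itemize}
\item[(i)] $u$ is finite-dimensional and $K=K_0(N+1)$;
\item[(ii)] $u$ is distributed, $K$ is independent of $N$, and $\Lambda$ grows at most polynomially in $N$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(i) We use Case 1, and constants may depend on $N$. By Lemma~\ref{lie}, there are finitely many brackets $\beta_l$, of lengths $K_l\le K$ and independent of $v$, such that $-v=\sum_la_l\beta_l(0)$ with $|a_l|\le C\rho$. Discard the terms with $a_l=0$, and define $\tau_l>0$ by $c_{\beta_l}\tau_l^{K_l}=|a_l|$. For small $\rho$ we have $\tau_l\le C\rho^{1/K}$.

Let $Z^l$ and $u^l_j$ be given by Lemma~\ref{var} for $\beta_l$, with the sign of $a_l$. We use consecutive intervals of lengths $\tau_l$. On the $l$-th one, with $t$ counted from its beginning, set
\[
\zeta(t)=v_l+Z^l(t/\tau_l;\tau_l),\qquad u=\sum_jb_ju^l_j(t/\tau_l),\qquad v_l=v+\sum_{l'<l}a_{l'}\beta_{l'}(0).
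\]
This curve joins $v$ to $0$, and $|\zeta|\le C\rho^{1/K}$. By \eqref{jet} and Taylor's formula in $\tau$, the term $Z^l(t/\tau_l;\tau_l)$ alone solves the controlled equation up to an error of modulus at most $C\tau_l^{K_l}\le C\rho$. Adding $v_l$ changes $F$ by at most $C(|v_l|+|\Delta v_l|)\le C\rho$. The claim follows for $\Lambda$ large.

(ii) We use Case 2. By Lemma~\ref{lie}, for each $i$ there is an identity $-\varphi e_i=\sum_la_{il}\beta_{il}(0)$ in $\cA^m$, with real coefficients. Let $K$ be the largest length of these brackets. Neither these identities nor the corresponding objects of Lemma~\ref{var} depend on $N$.

Assume $v\ne0$, and put $\rho'=\|v\|_{L^\infty}\le C(N+1)^{n/2}\rho$. For $i=1,\dots,m$ in turn, substitute $\varphi=e_i^\top v/\rho'$ and carry out the construction of (i) with the coefficients $\rho'a_{il}$. This removes the $i$-th component of $v$. Since $|\varphi|\le1$, we have $|u|\le n+2$. By Bernstein's inequality, the functions $\beta_{il}(0)$, the coefficients $Z_k$ and their Laplacians are bounded by a number $\Gamma\ge1$ that is polynomial in $N$. When $\Gamma\tau\le1$, the Taylor remainder for a bracket of length $K_l$ is at most $C(\Gamma\tau)^{K_l}$, with $C$ independent of $N$. Hence all constants in (i) are now polynomial in $N$.
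\end{IEEEproof}

\subsection{Stabilization and exact null control}

The high modes are removed by dissipation. In the next three estimates, $C$ and $c$ depend only on the system.

Let $u=0$. Since $\operatorname{sign}(z_i)R_i(z)\le C\sum_j|z_j|$, Kato's inequality shows that $\operatorname{col}\{|z_i|\}$ is a subsolution of a linear cooperative system with constant coefficients. Comparison with that system and a cosine expansion give
\begin{equation}\label{smooth}
\|z(t)\|_{L^\infty}\le Ct^{-n/4}\|z^0\|,\qquad0<t\le1 .
\end{equation}
Let $0<\mu\le1/2$ and $\|z^0\|\le\rho\le\mu^{n/4}$. On $[\mu/2,\mu]$, estimate \eqref{smooth} and the oddness of $R$ give $\|R(z)-R'(0)z\|\le C\mu^{-n/2}\rho^3$. The semigroup generated by $D\Delta+R'(0)$ commutes with $P_N$. On the kernel of $P_N$, its norm at time $t\le1$ is at most $Ce^{-dN^2t/n}$. Duhamel's formula on $[\mu/2,\mu]$ yields
\begin{equation}\label{tail}
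\|z(\mu)-P_Nz(\mu)\|\le C\big(e^{-cN^2\mu}+\mu^{-n/2}\rho^2\big)\rho .
\end{equation}

Now put $v=P_Nz(\mu)$, so that $\|v\|\le e^\kappa\rho$. Suppose that $\varepsilon:=\Lambda(e^\kappa\rho)^{1/K}\le\mu$. At time $\mu$ we start the control of Lemma~\ref{kick}, and after it ends we set $u=0$ until time $2\mu$. We call the whole procedure on $[0,2\mu]$ a \emph{cycle}. Compare $z$ with the curve $\zeta$ of Lemma~\ref{kick}, extended by zero. By \eqref{stab} and \eqref{tail},
\begin{equation}\label{cycle}
\|z(2\mu)\|\le C_*\big(e^{-cN^2\mu}+\mu^{-n/2}\rho^2+\Lambda\varepsilon\big)\rho,\qquad\sup_{0\le t\le2\mu}\|z(t)\|\le C\varepsilon,
\end{equation}
where $C_*$ also depends only on the system.

A cycle thus contracts a small state by a factor of order $e^{-cN^2\mu}$, at the price of an excursion of order $\rho^{1/K}$. In Lemma~\ref{kick}(i), $K$ grows only linearly in $N$. This is why every decay rate can be achieved with the same actuators.

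\begin{theorem}\label{th2}
Let Assumptions~\ref{a1}--\ref{a3} hold. If $f$ is rooted, then \eqref{sys} has property (S): for every $\delta>0$, a feedback \eqref{fb} acting through the $n+1$ actuators \eqref{act} yields \eqref{decay} for all $z^0\in H$, with $M$ and $\theta$ depending on $\delta$. If $f(z)=Qz$, then (S) holds if and only if every index can be reached from $1$ in the graph of $Q$.
\end{theorem}

\begin{IEEEproof}
Take $\mu=1/2$ and use Lemma~\ref{kick}(i). Since $K=K_0(N+1)$, we can fix $N$ such that $C_*e^{-cN^2/2}\le\frac12e^{-\delta K}$. This fixes $K$ and $\Lambda$. By \eqref{cycle}, there is $\rho_0>0$ such that a cycle starting from $\|z^0\|\le\rho_0$ is defined and gives
\begin{equation}\label{contr}
\|z(1)\|\le e^{-\delta K}\|z^0\|,\qquad\sup_{0\le t\le1}\|z(t)\|\le C\|z^0\|^{1/K}.
\end{equation}
For such $z^0$, let $U(z^0)$ be the input of this cycle, with $U(0)=0$.

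For $\|z^0\|>\rho_0$, we again set $u=0$ on $[0,1/2]$. The absorption gives $\frac d{dt}\|z\|^2\le C-c\|z\|^{p+1}$, so $\|z(1/4)\|$ is bounded independently of $z^0$. By \eqref{smooth} and Duhamel's formula on $[3/8,1/2]$, the state $z(1/2)$ lies in a fixed bounded subset of $H^1(\Omega;\R^m)$, hence in a fixed compact subset of $H$. By Theorem~\ref{th1}, each point of this set can be steered in time $1/2$ into the ball of radius $\rho_0/2$. By \eqref{stab}, the same control takes a neighborhood of that point into the ball of radius $\rho_0$. Finitely many controls therefore suffice. On $[1/2,1]$, let $U(z^0)$ be the first of them that gives $\|z(1)\|\le\rho_0$.

The map $U$ has bounded range. If $\|z^0\|\le\rho_0$, iteration of \eqref{contr} gives $\|z(t)\|\le Ce^{-\delta k}\|z^0\|^{1/K}$ on $[k,k+1]$. If $\|z^0\|>\rho_0$, then \eqref{stab} gives $\|z(t)\|\le C(1+\|z^0\|)\le C'\|z^0\|$ on $[0,1]$, and the previous case applies from time $1$. This proves \eqref{decay} with $\theta=1/K$.

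Finally, let $f(z)=Qz$, and suppose that the set $I$ of indices reachable from $1$ is a cut. Then $y=\Pi_Iz$ evolves independently of the control. For spatially constant data it solves an ODE with $|\dot y|\le C|y|$ on $|y|\le1$. Its nonzero solutions cannot decay faster than $e^{-Ct}$, so (S) fails. Together with Remark~\ref{rem1}, this proves the last assertion.
\end{IEEEproof}

With a distributed control, infinitely many cycles fit into a finite time.

\begin{theorem}\label{th3}
Under Assumptions~\ref{a1}--\ref{a3}, system \eqref{sys} has property (E) if and only if $f$ is rooted.
\end{theorem}

\begin{IEEEproof}
Let $f$ be rooted, and use Lemma~\ref{kick}(ii) with
\[
\rho=2^{-j},\qquad\mu=j^{-2},\qquad N=j^2 .
\]
Here $K$ is fixed and $\Lambda$ is polynomial in $j$, so $\varepsilon$ and $\Lambda\varepsilon$ decay exponentially in $j$. Also $N^2\mu=j^2$. Hence there is $j_0$ such that, for all $j\ge j_0$, the cycle is defined and takes the ball of radius $2^{-j}$ into the ball of radius $2^{-j-1}$, by \eqref{cycle}. Increase $j_0$ so that $\sum_{j\ge j_0}2j^{-2}\le T/2$.

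By Theorem~\ref{th1}, we can achieve $\|z(T/2)\|\le2^{-j_0}$. Then we run the cycles $j_0,j_0+1,\dots$ in succession. Their controls are all bounded by $n+2$, and their endpoints accumulate at a time $T'\le T$. By continuity, $z(T')=0$. Setting $u=0$ afterwards gives $z(T)=0$.

Conversely, let $\Pi_If$ be bounded on $\R^I$ for some cut $I$. Take $z^0=e_i$ with $i\notin I$. As in the proof of Theorem~\ref{th1}, $\|\Pi_Iz(t)\|$ is bounded independently of $t$ and $u$. By \eqref{cutbound}, so is $\|f_i(z(t))\|_{L^2}$. Regard $f_i(z)$ as a forcing in the scalar equation for $z_i$, and compare $z_i$ with the constant $1$ by the scalar version of \eqref{stab}. This gives $\|z_i(t)-1\|_{L^2}\le Ct$ for $t\le1$ and every control. Hence $z(T)\ne0$ when $T$ is small.
\end{IEEEproof}

\begin{remark}
The controls in Theorems~\ref{th2} and~\ref{th3} use exact knowledge of $D$, $r$ and $f$. We do not prove robustness of \eqref{fb} to model errors, and we do not estimate $M$ or the size of the controls in Theorem~\ref{th1}.
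\end{remark}

\section{Example}\label{sec:example}

Let $n=1$ and $m=3$, and take $D=\operatorname{diag}\{2,2.5,3\}$ as in \cite{KKF}. Instead of a cascade, let the actuated state drive two bistable states with identical kinetics:
\begin{align*}
\partial_tz_1&=d_1\partial_x^2z_1+z_1-z_1^3+u_0(t)+u_1(t)\cos x,\\
\partial_tz_i&=d_i\partial_x^2z_i+z_i-z_i^3+z_1,\qquad i=2,3 .
\end{align*}
Assumptions~\ref{a1}--\ref{a3} hold and the interconnection is rooted. Hence (A) and (S) hold with these two inputs, and (E) holds with a distributed control.

The separating mechanism is explicit. The mean of $W^3$ is $\frac34e^{-6\sigma}$, so $\gamma=1/8$. As $k\to\infty$, the pulse \eqref{pulse} with $s=e_2+e_3$ shifts $z_2-z_3$ by
\[
-\frac{a^3}{8}\Big(\frac1{d_2}-\frac1{d_3}\Big)=-\frac{a^3}{120}.
\]

The example also shows what cannot be improved. Take $z^0=\epsilon e_2$ with $\epsilon>0$, and allow any distributed control. The quantity $\eta=\int_0^\pi(z_2-z_3)\,dx$ satisfies
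\begin{equation}\label{eta}
\dot\eta=\eta-\int_0^\pi(z_2^3-z_3^3)\,dx,\qquad\eta(0)=\pi\epsilon .
\end{equation}
For $i=2,3$, the function $|z_i|$ is a subsolution of $y_t=d_iy_{xx}-y+2|z_i|+|z_1|$. Therefore
\begin{equation}\label{linf}
\|z_i(t)\|_{L^\infty}\le\epsilon e^{-t}+C\int_0^te^{-\sigma}(1+\sigma^{-1/4})\|z(t-\sigma)\|\,d\sigma .
\end{equation}

\textit{The nonlinearity is needed.} Without the cubic terms, \eqref{eta} gives $\eta(t)=\pi\epsilon e^t$. So the linearization is not stabilizable, for any diffusion coefficients.

\textit{Distinct diffusions are needed.} If $d_2=d_3$, the difference $w=z_2-z_3$ solves
\[
w_t=d_2w_{xx}+(1-z_2^2-z_2z_3-z_3^2)w
\]
and stays positive. If $\|z(t)\|\to0$, then \eqref{linf} gives $\dot\eta\ge\eta/2>0$ for large $t$, a contradiction. Thus no control makes the state converge to zero. The same argument applies to the reaction ODE.

\textit{The H\"older term is needed.} Suppose that $S=\sup_t\|z(t)\|$ is finite. Then $\epsilon\le S$, and \eqref{eta} and \eqref{linf} give
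\[
\pi\epsilon=\int_0^\infty e^{-t}\int_0^\pi(z_2^3-z_3^3)\,dx\,dt\le CS^3 .
\]
Letting $\epsilon\to0$ shows that \eqref{decay} requires $\theta\le1/3$, whatever control law is used.

\section{Conclusion}\label{sec:conclusion}

We considered Neumann networks on a cube with polynomial absorption, pairwise distinct unactuated diffusions and a Lipschitz interconnection with bounded even part. In this class, global approximate controllability from one state is decided by connectivity alone. Under the oddness and analyticity conditions of Assumption~\ref{a3}, the same criterion gives global stabilization at every rate by $n+1$ actuators, and it characterizes global exact null controllability in every time by a distributed control. Open questions include the exact criterion when some diffusions coincide, other domains and boundary conditions, and exact null controllability by the finitely many actuators \eqref{act}.

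\end{document}
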